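# Pairwise independent correlation gap of subadditive functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairwise independent correlation gap compares the largest expected value of a set function under arbitrary dependence with the largest under pairwise independence, for fixed marginal probabilities. For monotone submodular functions, its worst case is now known to equal that of the classical correlation gap. We show that for monotone subadditive functions on $n$ elements the two gaps differ by a polynomial factor. The worst case is $\Theta(n^{1/3})$ under pairwise independence and $\Theta(\sqrt{n/\ln n})$ under mutual independence. More generally, we determine the $t$-wise independent correlation gap up to absolute constants in two settings: (a) identical marginal probabilities of any given value, and (b) general marginals, where it is $\Theta\big((n/t)^{(t-1)/(2t-1)}\big)$ for $2\le t\le\ln n$. The second result extends to monotone norms of nonnegative random vectors. We close with two examples and a conjecture.

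## 1. Introduction

Many costs in stochastic optimization, such as makespan, congestion and the cost of a set cover, are subadditive but not submodular. The correlation gap [1, 2] measures how far the expectation of a cost can rise above its value under mutual independence when only the marginal probabilities are fixed. It is at most $e/(e-1)$ for monotone submodular functions. For monotone subadditive functions, Agrawal, Ding, Saberi and Ye [2] showed that it can be $\Omega(\sqrt n\,\ln\ln n/\ln n)$.

Ramachandra and Natarajan [3] replaced the mutually independent distribution in this comparison by the extremal pairwise independent one. They bounded the resulting gap by $4/3$ for monotone submodular functions in several cases, and conjectured this bound in general. They later found a counterexample [4]. Ramachandra [5] then showed that the worst case is $e/(e-1)$ under $t$-wise independence for every $t\ge2$. Limited independence therefore gives no worst-case improvement for submodular functions.

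We ask whether it gives one for subadditive functions, where the classical gap is unbounded. We prove that it does. The pairwise independent correlation gap has order $n^{1/3}$, each further degree of independence has its own exponent, and the classical order is reached only when $t$ is of order $\ln n$. We also determine the classical order, which is $\sqrt{n/\ln n}$.

### 1.1 Preliminaries

Let $N=\{1,\dots,n\}$. Write $\mathcal S_n$ for the set of functions $f:2^N\to\mathbb R_+$ with $f(\emptyset)=0$ that are monotone and subadditive, so that $f(S)\le f(S\cup T)\le f(S)+f(T)$ for all $S,T$. This class contains the XOS functions, which are the maxima of nonnegative additive functions.

For $\boldsymbol x\in[0,1]^n$, the multilinear extension $F(\boldsymbol x)$ is the expectation of $f(S)$ when the events $\{i\in S\}$ are mutually independent with probabilities $x_i$. The concave closure $f^+(\boldsymbol x)$ is the largest expectation over all distributions with these marginals.

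We set $0/0=1$. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants. The constants in our proofs are large and have not been optimized.

We will use the following rounding theorem for welfare maximization.

**Theorem 1** (Feige [6]). *Let $f_1,\dots,f_m\in\mathcal S_n$. Suppose that the numbers $y_{j,S}\ge0$ satisfy $\sum_S y_{j,S}\le1$ for each $j$ and $\sum_j\sum_{S\ni i}y_{j,S}\le1$ for each $i\in N$. Then there are disjoint sets $A_1,\dots,A_m\subseteq N$ with*
$$\sum_j f_j(A_j)\ge\frac12\sum_{j,S}y_{j,S}f_j(S).$$

## 2. Subadditive Functions with Limited Independence

Random variables are $t$-wise independent if any $t$ or fewer of them are mutually independent. Their sums have been studied closely. Moment bounds appear in [7], and the reduction of extremal questions to a one-dimensional moment problem is used in [8, 9]. In [10], $t$-wise independent hashing of $n$ balls into $n$ bins is shown to allow a load of order $n^{1/t}$. Lemmas 3 and 4 below belong to this line of work. We prove them in the form we need, uniformly in all parameters.

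### 2.1 The $t$-wise independent extension

**Definition 2.** For an integer $t\ge1$, let
$$f^{(t)}(\boldsymbol x)=\max\Big\{\sum_{S\subseteq N}\theta(S)f(S)\ \Big|\ \theta\ge0,\ \ \sum_{S\supseteq I}\theta(S)=\prod_{i\in I}x_i\ \text{ for all } I\subseteq N,\ |I|\le t\Big\}.\tag{1}$$
Let $\Gamma_t(n)$ be the supremum of $f^+(\boldsymbol x)/f^{(t)}(\boldsymbol x)$ over $f\in\mathcal S_n$ and $\boldsymbol x\in[0,1]^n$. Let $\Gamma_t(n,p)$ be the same supremum with $\boldsymbol x=p\boldsymbol 1$ fixed.

Thus $f^{(1)}=f^+$, the function $f^{(2)}=f^{++}$ is the pairwise independent extension of [3], and $f^{(n)}=F$. Table 1 compares our worst-case bounds with the known submodular ones. We know of no earlier study of $\Gamma_t(n)$ for $2\le t<n$, and the best earlier lower bound on $\Gamma_n(n)$ that we know is the one in [2].

*Table 1: Worst-case gap as $n\to\infty$.*

| Independence | Submodular [1, 2, 5] | Subadditive or XOS (Theorem 8) |
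|---|---|---|
| pairwise | $e/(e-1)$ | $\Theta(n^{1/3})$ |
| 3-wise | $e/(e-1)$ | $\Theta(n^{2/5})$ |
| $t$-wise, $2\le t\le\ln n$ | $e/(e-1)$ | $\Theta\big((n/t)^{(t-1)/(2t-1)}\big)$ |
| $t>\ln n$, or mutual | $e/(e-1)$ | $\Theta(\sqrt{n/\ln n})$ |

The lower bounds use the block function of [2] with different parameters. The main task is to show that no subadditive function is worse. Given any $f$, we extract disjoint blocks of large total value. Within each block we place a $t$-wise independent distribution that occasionally selects unusually many elements. With constant probability this happens in exactly one block.

## 3. Tight Bound for Identical Marginal Probabilities

For $\lambda>0$, $p\in(0,1)$ and integers $s,t\ge1$, define
$$\sigma_s(\lambda)=\Big(\lambda^{\lceil s/2\rceil}\min(\lambda,s)^{\lfloor s/2\rfloor}\Big)^{1/s},\qquad L_t(\lambda,p)=\min_{1\le s\le t}\big\{s+\lambda+p^{-1/s}\sigma_s(\lambda)\big\}.\tag{2}$$
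Both quantities are nondecreasing in $\lambda$, and
$$\min(\lambda,\sqrt{\lambda s})\le\sigma_s(\lambda)\le\lambda.\tag{3}$$
The next two lemmas show that $L_t$ is, up to constants, the largest count that $t$-wise independence permits among $1/p$ blocks of mean $\lambda$.

**Lemma 3.** *Let each of $Z_1,\dots,Z_M$ be a sum of at most $k$ Bernoulli($p$) variables that are $t$-wise independent, and let $\lambda=kp$. Then for $1\le s\le t$,*
$$\mathbb E\max_jZ_j\le s+\lambda+4M^{1/s}\sigma_s(\lambda).$$

*Proof.* By adding independent variables, we may assume that each sum has $k$ terms. The first $t$ moments of $Z_j$ are then those of $Y\sim\mathrm{Bin}(k,p)$. For any $a$, Jensen's inequality gives
$$\mathbb E\max_jZ_j\le a+\Big(\sum_j\mathbb E(Z_j-a)_+^s\Big)^{1/s}.$$

If $\lambda\le s$, take $a=s$. We have $(Z_j-s)_+^s\le Z_j(Z_j-1)\cdots(Z_j-s+1)$, and the right side has expectation at most $\lambda^s=\sigma_s(\lambda)^s$.

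If $\lambda>s$, take $a=\lambda$. For $1\le r\le s$, put $u=\sqrt{r/\lambda}\le1$. Then $\mathbb Ee^{\pm u(Y-\lambda)}\le e^{\lambda u^2}=e^r$. Since $|y|^r\le(r/(eu))^re^{u|y|}$, we obtain
$$\mathbb E|Y-\lambda|^r\le2(\lambda r)^{r/2}.$$
For even $s$, this gives $\mathbb E(Z_j-\lambda)_+^s\le2\sigma_s(\lambda)^s$. For odd $s$, we use $(Z_j-\lambda)_+^s\le Z_j(Z_j-\lambda)^{s-1}$. The right side has expectation
$$\mathbb E(Y-\lambda)^s+\lambda\,\mathbb E(Y-\lambda)^{s-1}\le4\lambda(\lambda s)^{(s-1)/2}=4\sigma_s(\lambda)^s.\qquad\square$$

**Lemma 4.** *There is an absolute constant $K$ with the following property. Let $k,t\ge1$, $0<p\le1/2$, $\lambda=kp$ and $\ell=\lceil L_t(\lambda,p)/K\rceil$. Then $\ell\le k$, and there is a distribution $\nu$ on $\{0,\dots,k\}$ that has the same first $t$ moments as $\mathrm{Bin}(k,p)$ and satisfies $\nu(\{\ell,\dots,k\})\ge p$.*

*Proof.* Let $D=e(4e)^{16}$ and $K=2D+4$. The term $s=1$ in (2) gives $L_t(\lambda,p)\le1+\lambda+k\le3k$, so $\ell\le k$. Let $b$ be the binomial probability mass function. Since $\binom kj\ge(k/j)^j$ and $1-p\ge4^{-p}$,
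$$b(j)\ge4^{-\lambda}\lambda^j/j^j\qquad(0\le j\le k),\tag{4}$$
where $0^0=1$.

*Case 1: $\ell=1$ or $\ell\le\lambda$.* Take $\nu=b$. A binomial variable is at least $1$ with probability at least $p$. It is at least $\lfloor\lambda\rfloor$ with probability at least $1/2$ [11].

In the remaining cases $\ell\ge2$ and $\ell>\lambda$. Hence $L_t(\lambda,p)>K(\ell-1)\ge(D+2)\ell$. Taking $s=\min(t,\ell)$ in (2) gives $p^{-1/s}\sigma_s(\lambda)\ge D\ell$, that is,
$$p\le\Big(\frac{\sigma_s(\lambda)}{D\ell}\Big)^s\le\Big(\frac{\lambda}{D\ell}\Big)^s.\tag{5}$$

*Case 2: $\ell\le t$.* By (4) and (5), $b(\ell)\ge(\lambda/(4\ell))^\ell\ge p$, so $\nu=b$ works again.

When $\ell>t$ we perturb $b$, and (5) holds with $s=t$. For a set $W$ of $t+1$ integers in $[0,\ell)$, define
$$w_W(z)=\prod_{y\in W\setminus\{z\}}\frac{\ell-y}{z-y},\qquad\Delta_W=\delta_\ell-\sum_{z\in W}w_W(z)\,\delta_z,$$
where $\delta_z$ is the unit mass at $z$. By Lagrange interpolation, every polynomial of degree at most $t$ integrates to zero against $\Delta_W$. Adding multiples of $\Delta_W$ to $b$ therefore preserves the total mass and the first $t$ moments. In both cases below we add mass $p$ at $\ell$, so only nonnegativity needs to be checked.

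*Case 3: $\ell>t$ and $\lambda\le16t$.* Take $W=\{0,\dots,t\}$ and $\nu=b+p\Delta_W$. We have $|w_W(j)|\le\ell^t/(j!\,(t-j)!)$. By (4) and (5),
$$\frac{b(j)}{|w_W(j)|}\ge4^{-\lambda}\,\frac{j!}{j^j}\,\frac{(t-j)!}{\lambda^{t-j}}\Big(\frac\lambda\ell\Big)^t\ge4^{-\lambda}e^{-t}e^{-\lambda}\Big(\frac\lambda\ell\Big)^t\ge\Big(\frac{\lambda}{D\ell}\Big)^t\ge p.$$
Thus $\nu\ge0$.

*Case 4: $\ell>t$ and $\lambda>16t$.* Put $h=\lfloor\sqrt{\lambda/t}\rfloor\ge\frac12\sqrt{\lambda/t}$ and $d=2\lfloor t/2\rfloor$. For $0\le r<h$, let $W_r$ consist of the points
$$\lfloor\lambda\rfloor-r-jh\qquad(0\le j\le d),$$
together with $0$ if $t$ is odd. Take
$$\nu=b+\frac ph\sum_{r=0}^{h-1}\Delta_{W_r}.$$
If $t$ is odd, then $w_{W_r}(0)$ is a product of $t$ negative numbers, so the mass at $0$ increases.

Every other node $z=\lfloor\lambda\rfloor-r-jh$ belongs to exactly one $W_r$ and lies in $[\lambda-2\sqrt{\lambda t},\lambda]\subseteq[\lambda/2,\lambda]$. Using $1/(j!\,(d-j)!)\le2^d/d!\le e^t(2/t)^d$, we get
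$$|w_{W_r}(z)|\le\frac{(\ell/h)^d}{j!\,(d-j)!}\Big(\frac{2\ell}\lambda\Big)^{t-d}\le e^t\Big(\frac{4\ell}{\sqrt{\lambda t}}\Big)^d\Big(\frac{2\ell}\lambda\Big)^{t-d}\le\Big(\frac{4e\ell}{\sigma_t(\lambda)}\Big)^t.$$
By (5), the mass removed at $z$ is at most $2\sqrt{t/\lambda}\,(4e/D)^t$.

On the other hand, the entropy bound for binomial coefficients [12, Lemma 4.7.1] gives $b(z)\ge(8z)^{-1/2}\exp(-k\,\mathrm{KL}(z/k\,\|\,p))$, where KL is the relative entropy of Bernoulli distributions. Relative entropy is at most the chi-squared divergence, so
$$k\,\mathrm{KL}(z/k\,\|\,p)\le\frac{(z-\lambda)^2}{\lambda(1-p)}\le8t.$$
Thus $b(z)\ge e^{-8t}/\sqrt{8\lambda}$. This is at least the mass removed, because $2\sqrt{8t}\,(4e^9/D)^t\le1$. $\square$

We can now determine the gap for all $n$, $t$ and $p$.

**Theorem 5.** *For all $t\ge1$ and $1/n\le p\le1/2$,*
$$\frac1{16}\cdot\frac{np}{L_t(np^2,p)}\ \le\ \Gamma_t(n,p)\ \le\ 48eK\cdot\frac{np}{L_t(np^2,p)}.$$
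*The lower bound holds already for XOS functions. Moreover, $\Gamma_t(n,p)\le e$ for $p\le1/n$, and $\Gamma_t(n,p)\le2$ for $p\ge1/2$.*

*Proof.* All extensions are evaluated at $p\boldsymbol 1$. If $p\le1/n$, then $f^+\le p\sum_if(\{i\})$ and $F\ge p(1-p)^{n-1}\sum_if(\{i\})$, so $f^+\le eF$. If $p\ge1/2$, then $F$ is at least the mean of $f$ on a uniformly random set. That mean is at least $f(N)/2$, since $f(S)+f(N\setminus S)\ge f(N)$. As $f^{(t)}\ge F$, the last two claims follow.

Now let $1/n\le p\le1/2$ and $m=\lfloor1/p\rfloor$, so that $1/2\le mp\le1$. Steps 1–4 prove the upper bound for a given $f\in\mathcal S_n$, and Step 5 proves the lower bound.

1. *Disjoint sets.* Let $\theta^+$ attain $f^+$. Theorem 1, with $f_j=f$ and $y_{j,S}=\theta^+(S)$ for $j\le m$, gives disjoint sets with $\sum_jf(A_j)\ge mf^+/2$.

2. *Small blocks.* Let $k=\lceil n/m\rceil$, so that $np\le k\le3np$. Cut each $A_j$ into $\lceil|A_j|/k\rceil$ pieces of size at most $k$. There are at most $m+n/k\le2m$ pieces, and by subadditivity their total value is at least $mf^+/2$. Keep the $m$ most valuable pieces $B_1,\dots,B_m$, adding empty sets if there are fewer. Then $\sum_jf(B_j)\ge mf^+/4$.

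3. *A feasible distribution.* Take $\ell$ and $\nu$ from Lemma 4, and pad each block to size $k$ with dummy elements. Independently for each $j$, draw $Z_j\sim\nu$ and then a uniformly random $Z_j$-element subset $R_j$ of the padded block. A subset $I$ of this block with $|I|\le t$ is contained in $R_j$ with probability
$$\mathbb E\binom{Z_j}{|I|}\Big/\binom k{|I|}=p^{|I|}.$$
Let $S$ be the union of the sets $R_j\cap B_j$, with each element outside the blocks added independently with probability $p$. The law of $S$ is feasible in (1).

4. *Its value.* Mark block $j$ if $Z_j\ge\ell$ and an independent coin with success probability $p/\nu(\{\ell,\dots,k\})$ succeeds. The blocks are then marked independently with probability $p$. So $j$ is the only marked block with probability $p(1-p)^{m-1}\ge p/e$.

   For $z\ge\ell$, cover the padded block by $\lceil k/z\rceil\le2k/\ell$ sets of size $z$, and apply a uniformly random permutation to the cover. Subadditivity gives
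$$\mathbb E[f(R_j\cap B_j)\mid Z_j=z]\ge\frac\ell{2k}f(B_j).$$
Summing over the disjoint events that $j$ is the only marked block,
$$f^{(t)}\ge\mathbb Ef(S)\ge\frac pe\cdot\frac\ell{2k}\sum_jf(B_j)\ge\frac{\ell}{16ek}f^+.$$
The upper bound follows from $k\le3np$ and $\ell\ge L_t(np^2,p)/K$.

5. *The lower bound.* Now put $k=\lfloor np\rfloor\ge np/2$, and choose disjoint sets $B_1,\dots,B_m$ of size $k$. As in [2], let $f(S)=\max_j|S\cap B_j|$. Selecting the blocks in full on disjoint events of probability $p$ shows that $f^+\ge mpk\ge np/4$. Lemma 3 with $M=m\le1/p$ gives $f^{(t)}\le4L_t(np^2,p)$. $\square$

For $t=2$ we have $L_2(np^2,p)\asymp1+np^2+\min(np^{3/2},\sqrt{np})$, which yields Table 2.

*Table 2: The pairwise independent correlation gap with identical marginals.*

| Range of $p$ | $[n^{-1},n^{-2/3}]$ | $[n^{-2/3},n^{-1/2}]$ | $[n^{-1/2},n^{-1/3}]$ | $[n^{-1/3},1]$ |
|---|---|---|---|---|
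| Order of $\Gamma_2(n,p)$ | $np$ | $p^{-1/2}$ | $\sqrt{np}$ | $1/p$ |

The gap is not unimodal in $p$. It has two peaks of order $n^{1/3}$, at $p=n^{-2/3}$ and $p=n^{-1/3}$. Between them it drops to order $n^{1/4}$ at $p=n^{-1/2}$, which is the marginal probability used in the example of [2].

## 4. Tight Bound for General Marginals

Unequal probabilities are no easier to handle than arbitrary marginal distributions, so we treat the latter. Let $\mathcal G_n$ be the set of nondecreasing Borel functions $g:\mathbb R_+^n\to\mathbb R_+$ with $g(\boldsymbol 0)=0$ and $g(\boldsymbol y+\boldsymbol z)\le g(\boldsymbol y)+g(\boldsymbol z)$. It includes every monotone norm.

Given distributions $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ on $\mathbb R_+$, let $g^{(t)}(\boldsymbol\mu)$ be the supremum of $\mathbb Eg(\boldsymbol X)$ over $t$-wise independent vectors $\boldsymbol X$ with these marginals. Write $g^+=g^{(1)}$. Definition 2 is the case of Bernoulli marginals and $g(\boldsymbol y)=f(\{i:y_i>0\})$.

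The first lemma splits the problem into scales. The second shows that summing over the scales costs only a constant factor.

**Lemma 6.** *For all $g\in\mathcal G_n$, all $\boldsymbol\mu$ and all $t\ge1$,*
$$g^+(\boldsymbol\mu)\le\Big(2e+\sum_{1\le r\le\log_2n}\Gamma_t(n,2^{-r})\Big)\,g^{(t)}(\boldsymbol\mu).$$

*Proof.* Let $Q_i(u)$ be the $(1-u)$-quantile of $\mu_i$, which is nonincreasing in $u$. By Sklar's theorem, any vector with marginals $\boldsymbol\mu$ can be realized as $X_i=Q_i(U_i)$ with each $U_i$ uniform on $(0,1)$. Let $R=\lceil\log_2n\rceil$, and let $\boldsymbol e_i$ denote the unit vectors. For $1\le r\le R$, define
$$f_r(S)=g\Big(\sum_{i\in S}Q_i(2^{-r})\boldsymbol e_i\Big),\qquad T_r=\{i:2^{-r}<U_i\le2^{1-r}\}.$$
Then $f_r\in\mathcal S_n$, and $T_r$ contains each element with probability $2^{-r}$. Monotonicity and subadditivity give
$$g(\boldsymbol X)\le\sum_{r=1}^Rf_r(T_r)+\sum_{i\in N}g\big(Q_i(U_i)\boldsymbol e_i\big)\mathbf 1\{U_i\le2^{-R}\}.\tag{6}$$

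The expectation $\eta$ of the last sum does not depend on the joint law of the $U_i$. Take them mutually independent, and consider the events on which exactly one $U_i$ is at most $2^{-R}$. This shows that $g^{(t)}(\boldsymbol\mu)\ge(1-2^{-R})^{n-1}\eta\ge\eta/e$.

Next, let $S$ be a $t$-wise independent random set attaining $f_r^{(t)}(2^{-r}\boldsymbol 1)$. Given $S$, draw variables $V_i$ independently, uniform on $(0,2^{-r}]$ if $i\in S$ and on $(2^{-r},1)$ otherwise. The $V_i$ are $t$-wise independent and uniform on $(0,1)$, and $g(Q_1(V_1),\dots,Q_n(V_n))\ge f_r(S)$. Hence
$$\mathbb Ef_r(T_r)\le\Gamma_t(n,2^{-r})\,f_r^{(t)}(2^{-r}\boldsymbol 1)\le\Gamma_t(n,2^{-r})\,g^{(t)}(\boldsymbol\mu).$$
To finish, take expectations in (6) and use $\Gamma_t(n,2^{-R})\le e$. $\square$

**Lemma 7.** *Let $n\ge e^{10}$ and $t\ge2$. Define*
$$\tau=\min\{t,\lfloor\tfrac15\ln n\rfloor\},\qquad G=(n/\tau)^{(\tau-1)/(2\tau-1)},\qquad\gamma(p)=\frac{np}{L_t(np^2,p)}.$$
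*Then $\gamma(p)\ge G/3$ for some $p\in[1/n,1/2]$, and $\sum_{r\ge1}\gamma(2^{-r})\le C_0G$ for an absolute constant $C_0$.*

*Proof.* Let $H=(n/\tau)^{1/(2\tau-1)}$. We have $\tau\ge2$ and $n/\tau\ge e^{4\tau}$, so $H\ge e^2$. If $t>\tau$, then $\tau\ge\frac1{10}\ln n$, so $H\le e^{10}$. Write $p=vH^{-\tau}$. Then
$$np=\tau vG,\qquad\lambda:=np^2=\tau v^2/H.$$
At $v=1$ we have $p\in[1/n,1/2]$, $\lambda\le\tau$ and $p^{-1/\tau}\sigma_\tau(\lambda)=\tau$. Thus $L_t(\lambda,p)\le3\tau$, which proves the first claim. For the second, we bound $\gamma$ on three ranges.

(a) Suppose $v\le1$. We claim that every term of the minimum in (2) is at least $\tau v^{2/3}$. This is clear if $s\ge\tau v^{2/3}$. Otherwise $y=\tau/s>v^{-2/3}\ge1$, and
$$p^{-1/s}\ge H^y\ge He^{2(y-1)}\ge Hy^2.$$
By (3),
$$p^{-1/s}\sigma_s(\lambda)\ge\tau\min\big(v^2y^2,\ vy^{3/2}\sqrt H\big)\ge\tau v^{2/3}.$$
Therefore $\gamma(p)\le Gv^{1/3}$.

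(b) Suppose $v\ge H$. The bound $L_t(\lambda,p)\ge\lambda$ gives $\gamma(p)\le GH/v$.

(c) Suppose $1<v<H$. If $t>\tau$, the bound used in (b) gives $\gamma(p)\le e^{10}G/v$. Now let $t=\tau$. Since $\ln(1/p)\ge(\tau-1)\ln H\ge\tau$, both $p^{-1/s}$ and $p^{-1/s}\sqrt s$ are nonincreasing in $s$ on $[1,\tau]$. Also $p^{-1/\tau}=Hv^{-1/\tau}\ge H/\sqrt v$. By (3),
$$L_t(\lambda,p)\ge p^{-1/\tau}\min(\lambda,\sqrt{\lambda\tau})\ge\tau\min\big(v^{3/2},\sqrt{vH}\big).$$
Therefore $\gamma(p)\le G\big(v^{-1/2}+\sqrt{v/H}\big)$.

As $p$ runs through the powers of $1/2$, the values of $v$ form a geometric progression. In each range, the bounds are thus dominated by geometric series with total $O(G)$. $\square$

These lemmas yield the main result.

**Theorem 8.** *For $n\ge2$ and $t\ge2$, let*
$$G_t(n)=\begin{cases}(n/t)^{(t-1)/(2t-1)}&\text{if }t\le\ln n,\\[2pt]\sqrt{n/\ln n}&\text{if }t>\ln n.\end{cases}$$
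*There are absolute constants $c,C>0$ such that:*

1. *$g^+(\boldsymbol\mu)\le C\,G_t(n)\,g^{(t)}(\boldsymbol\mu)$ for every $g\in\mathcal G_n$ and all marginals $\boldsymbol\mu$;*
2. *$f^+(p\boldsymbol 1)/f^{(t)}(p\boldsymbol 1)\ge c\,G_t(n)$ for some XOS function $f$ and some $p$.*

*In particular, $\Gamma_t(n)\asymp G_t(n)$. Hence $\Gamma_2(n)\asymp n^{1/3}$ and $\Gamma_n(n)\asymp\sqrt{n/\ln n}$.*

*Proof.* If $n<e^{10}$, then $G_t(n)\asymp1$. Part 1 follows from Lemma 6 and Theorem 5 because $L_t\ge1$, and part 2 is trivial.

If $n\ge e^{10}$, then Theorem 5 and Lemmas 6 and 7 prove both parts with $G$ in place of $G_t(n)$. These two quantities are equal when $t=\tau$. When $t>\tau$, both are $\asymp\sqrt{n/\ln n}$. Indeed, for $\frac1{10}\ln n\le u\le\ln n$,
$$(n/u)^{(u-1)/(2u-1)}=\sqrt{n/u}\cdot(n/u)^{-1/(4u-2)},$$
and the last factor lies in $[e^{-5},1]$. $\square$

## 5. Two Examples

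The first example applies the bounds to a decision problem. The second compares pairwise independence with stronger forms of independence.

**Example 1.** *Distributionally robust congestion minimization.* Job $i$ has a random size $X_i\sim\mu_i$ with finite mean. Under a decision $y$ from a finite set, it places load $a_{ij}(y)X_i$ on resource $j$, where $a_{ij}(y)\ge0$. The cost is
$$g_y(\boldsymbol X)=\max_j\sum_ia_{ij}(y)X_i,$$
which belongs to $\mathcal G_n$. Suppose a planner assumes $t$-wise independence and chooses $y_t$ to minimize $g_y^{(t)}(\boldsymbol\mu)$, while the true dependence is arbitrary. Theorem 8 gives
$$g^+_{y_t}(\boldsymbol\mu)\le C\,G_t(n)\min_yg_y^{(t)}(\boldsymbol\mu)\le C\,G_t(n)\min_yg_y^+(\boldsymbol\mu).$$

This order cannot be improved. Consider two decisions. The first has the cost $f$ from part 2 of Theorem 8, and the second has an additive cost with expectation $2f^{(t)}(p\boldsymbol 1)$. The planner chooses the first and loses a factor of at least $c\,G_t(n)/2$. Wrongly assuming pairwise independence thus costs a factor $\Theta(n^{1/3})$ in the worst case, compared with $\Theta(\sqrt{n/\ln n})$ for mutual independence.

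**Example 2.** *The position of $f^{++}$ between $F$ and $f^+$.* While $f^+/f^{++}$ is always $O(n^{1/3})$, the ratio $f^{++}/F$ can be as large in order as the full correlation gap. Let $n$ be large and $p=\sqrt{\ln n/n}$. A vertex $\theta$ of the feasible region of (1), with $t=2$ and $\boldsymbol x=p\boldsymbol 1$, is supported on at most $1+n+\binom n2\le n^2$ sets. Let $\mathcal B$ consist of the support sets with size in $[np/2,2np]$, and put
$$f(S)=\max_{B\in\mathcal B}|S\cap B|.$$
Chebyshev's inequality gives $\theta(\mathcal B)\ge1/2$, so $f^{++}(p\boldsymbol 1)\ge np/4$. Lemma 3 with $s=\lceil2\ln n\rceil$ gives $F(p\boldsymbol 1)=O(\ln n)$. Together with Theorem 8, this shows that the supremum of $f^{++}/F$ over $\mathcal S_n$ and all marginals is $\Theta(\sqrt{n/\ln n})$.

A polynomial separation remains when $F$ is replaced by $f^{(t)}$ for a fixed $t\ge3$. Let $q$ be prime, $k=\lfloor q^{1-2/t}\rfloor$, $N=\{1,\dots,k\}\times\mathbb F_q$ and $p=1/q$. Let $f(S)$ be the largest intersection of $S$ with a line $\{(i,ai+b):1\le i\le k\}$, where $a,b\in\mathbb F_q$. With probability $1-1/q$, select a line with $a$ and $b$ independent and uniform. Otherwise, select each column $\{i\}\times\mathbb F_q$ in full, independently with probability $1/q$. This distribution is pairwise independent, so $f^{++}(p\boldsymbol 1)\ge k/2$. Lemma 3 with $M=q^2$ and $s=t$ gives $f^{(t)}(p\boldsymbol 1)\le t+5$. The ratio is therefore $\Omega(n^{(t-2)/(2t-2)})$.

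We have no matching upper bound for this last ratio, and we leave it as a conjecture.

**Conjecture 1.** *For each fixed $t\ge3$, the supremum of $f^{++}(\boldsymbol x)/f^{(t)}(\boldsymbol x)$ over $f\in\mathcal S_n$ and $\boldsymbol x\in[0,1]^n$ is $n^{(t-2)/(2t-2)+o(1)}$.*
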